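\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\D}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}_\delta}
\newcommand{\En}{\mathcal{E}}
\newcommand{\QN}{Q_{\rm NN}}
\newcommand{\dirac}[1]{\boldsymbol{\delta}_{#1}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}
\numberwithin{equation}{section}

\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{sasu}[defn]{Standing Assumption}
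\newtheorem{asu}[defn]{Assumption}
\newtheorem{opt}[defn]{Optimisation Problem}

\title{The Network Size Needed for\\ Distributionally Robust Deep $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a neural network must be to solve the Bellman equation of a Markov decision process whose transitions range over Sinkhorn balls with radius $\varepsilon$ and regularisation $\delta$. Lu, Sester and Zhang proved that approximate solutions exist when the state space is bounded, with no bound on their size. We construct ReLU solutions that are uniformly accurate on possibly unbounded state spaces with compact action sets. When the simulator and the state--action reward are networks, the size is linear in the maximum diversity of the nominal next states at scale $\delta$. It is polynomial, with a universal exponent, in the dimensions, the effective horizon and the inverse tolerance. The same networks approximate the Bellman image of every bounded critic. The linear dependence on the diversity is optimal up to logarithms for every compact set. If every nominal transition is feasible, size $e^{\sqrt2\,\varepsilon/\delta}$ times a polynomial suffices, and the constant $\sqrt2$ cannot be lowered.
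\end{abstract}

\section{Introduction}\label{sec:intro}

A distributionally robust Markov decision process (MDP) evaluates a policy against the least favourable transition law in an ambiguity set \citep{iyengar,nilim}. On a continuous state space the robust $Q$ function has to be stored in parametric form, usually as a neural network. Whatever the training method, it can only succeed if a network of affordable size comes close to solving the robust Bellman equation.

\citet{lsz} take the ambiguity set to be a Sinkhorn ball and propose the Robust DQN (RDQN) algorithm. Their main guarantee for the neural parameterisation, Proposition~3.5, states that on a bounded state space some network has an arbitrarily small Bellman residual, and that such a network is close to the optimal robust $Q$ function. The proof uses universal approximation, so it says nothing about size, and the unbounded case is left open. Their Theorem~3.8 on fitted $Q$-iteration takes a uniform bound on the error of every update as a hypothesis.

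In this paper, we turn the existence statement into a size bound, extend it to unbounded state spaces, and prove lower bounds that identify the one factor that need not be polynomial. The starting point is that, after dualising, the nominal next state $z$ enters the Bellman operator only through functions $z\mapsto-\log\int e^{-\|z-y\|/\delta}\mu(\D y)$. The critic, the prior and the multiplier are all absorbed in the measure $\mu$. We show that every $\mu$ can be replaced by a measure with few atoms. Their number is governed by the geometry of the points $z$, however complicated $\mu$ may be.

\subsection{Contributions}

\begin{enumerate}
\item We approximate the Bellman image of every bounded critic, in the supremum norm, by a network of size $\Gamma D$ times a polynomial (Theorem~\ref{thm:upper}). Here $D$ is the maximum diversity of the nominal next states. The factor $\Gamma$ measures how the reward couples the current state--action pair with the next state, and equals $1$ for rewards $r_0(x,a)+r_1(y)$ with $r_0$ a network.
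\item We replace boundedness of the state space by a tail condition and allow compact action sets. For ReLU networks the result contains the existence statement of \citet{lsz} (Proposition~\ref{prop:bounded}). It also bounds the function approximation error along the whole fitted iteration (Corollary~\ref{cor:solutions}).
\item We show that $D$ is at most a constant times $e^{\sqrt2\,\varepsilon/\delta}$ under the transition-wise feasibility condition used by RDQN (Corollary~\ref{cor:radius}).
\item We prove that the linear dependence on $D$ and the constant $\sqrt2$ are optimal, and that the tail condition cannot be dropped (Theorem~\ref{thm:lower}).
\end{enumerate}

Like the result they improve, these statements concern what networks can represent. We make no claim that gradient descent finds them.

\subsection{Related Literature}

Analyses of fitted iteration commonly assume that the function class is nearly closed under the Bellman operator; see \citet{munos} and, for robust MDPs, \citet{panaganti}. One way to verify this is through regularity. \citet{wangblanchet} prove Lipschitz continuity of Wasserstein robust value functions. \citet{huang} analyse ReLU critics on cubes under regularity conditions, for Wasserstein and divergence balls. Regularity of a fixed order only yields sizes whose exponent in the inverse tolerance grows with the dimension \citep{yarotsky}.

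The closest result without this effect is due to \citet{jkk} and concerns non-robust MDPs. Their Theorem~1.1 gives polynomial size in $L^2$ for finitely many actions and dynamics with Lipschitz constant below $1/\gamma$, where $\gamma$ is the discount factor. The exponent may depend on $\gamma$ and on the action set. We follow them in describing the model by networks. Our bound is in the supremum norm, involves no Lipschitz constant of the dynamics, and has a universal exponent. It relies on $\delta>0$, so neither result contains the other. We know of no earlier upper or lower bound on network size for Sinkhorn robust MDPs.

In entropic optimal transport, \citet{wanggoldfeld} approximate potentials by networks using their smoothness, and \citet{stromme} bounds statistical errors by covering numbers at the scale of the regularisation. Maximum diversity comes from the theory of magnitude \citep{meckes,leinsterroff}. Sparse approximations of kernel sums are studied by \citet{phillipstai}, and for softmax attention by \citet{liberty}, who also identify an exponential dependence on a radius.

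Several of our tools are borrowed. The duality is that of \citet{wgx}, and the atoms are chosen by the sensitivity sampling of \citet{langberg}. Freezing a Monte Carlo average to obtain a network follows \citet{grohs}. The approximation of the Euclidean norm is from \citet{bental}, and the counting of linear regions from \citet{bartlett}. The main new steps are the bound on the total sensitivity by the diversity (Lemma~\ref{lem:sensitivity}), the bound on the diversity by the radius (Proposition~\ref{prop:diversity}), and the matching examples. The first of these is similar in spirit to the feedback graph inequality of \citet{alon}.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:results} states the results and Section~\ref{sec:applications} evaluates them in three situations. Section~\ref{sec:conclusion} concludes, and the proofs are collected in Section~\ref{sec:proofs}.

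\section{Setting and Preliminaries}\label{sec:setting}

Throughout, $\|\cdot\|$ is the Euclidean norm, $W$ is the Wasserstein-1 distance and $\dirac{x}$ is the point mass at $x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Distributionally Robust Markov Decision Processes}

We fix a closed state space $\X\subseteq\R^d$, a compact action set $A\subset\R^m$, a prior probability measure $\nu$ on $\X$, parameters $\varepsilon,\delta>0$ and a discount factor $\gamma\in(0,1)$.

\begin{defn}[Sinkhorn ball]
For probability measures $\PP,\PP'$ on $\X$ let
\[
W_\delta(\PP,\PP'):=\inf_{\pi}\Big\{\int\|z-y\|\,\pi(\D z,\D y)+\delta H(\pi\mid\PP\otimes\nu)\Big\},
\]
where $\pi$ ranges over the couplings of $\PP$ and $\PP'$ and $H$ is relative entropy. We set $\mathcal B_{\varepsilon,\delta}(\PP):=\{\PP':W_\delta(\PP,\PP')\le\varepsilon\}$.
\end{defn}

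For a finite non-zero measure $\mu$ on $\R^d$ we write
\[
k(z,y):=e^{-\|z-y\|/\delta},\qquad K\mu(z):=\int k(z,y)\,\mu(\D y),\qquad U_\mu:=-\log K\mu .
\]
The triangle inequality reads $k(z,y)\ge k(z,w)k(w,y)$. In particular, $U_\mu$ is $1/\delta$-Lipschitz. We put
\[
\ell:=U_\nu\ge0,\qquad \kappa:=\varepsilon/\delta .
\]
The ball $\mathcal B_{\varepsilon,\delta}(\PP)$ is non-empty exactly when $\int\ell\D\PP\le\kappa$ \citep[Remark~2.6]{lsz}. We call $\PP$ \emph{feasible} if it satisfies this inequality and has a finite first moment.

A \emph{network} is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $u\mapsto\max\{u,0\}$. Some non-input nodes are designated as outputs. The \emph{size} is the number of nodes and edges, and the \emph{depth} is the largest number of non-input nodes on a path. A network can be rewritten in layered form with $O(\size\cdot\dep)$ non-zero parameters. A \emph{random network} has a fixed graph and random weights and biases. A generative network fed with independent noise is an example.

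\begin{sasu}\label{asu:standing}~
\begin{itemize}
\item[(i)] The reference kernel $(x,a)\mapsto\Ph(x,a)$ is continuous with respect to $W$, and every $\Ph(x,a)$ is feasible.
\item[(ii)] The reward has the form
\[
r(x,a,y)=r_0(x,a)+r_1(\psi(x,a),y),
\]
where $r_0:\R^{d+m}\to\R$ and $\psi:\R^{d+m}\to\R^p$ are networks. The function $r_1$ is continuous on $\psi(\X\times A)\times\X$ and $1$-Lipschitz in its first argument for the maximum norm. For some $R>0$ we have $|r_1|\le R$, and $|r_0|\le R$ on $\X\times A$.
\end{itemize}
\end{sasu}

We set $B:=2R/(1-\gamma)$. The assumptions of \citet[Section~2]{lsz} imply ours. They require $\Ph(x,a)\in\mathcal B_{\varepsilon,\delta}(\Ph(x,a))$, which gives feasibility. Their rewards are bounded, continuous and Lipschitz in $(x,a)$, so one can take $r_0=0$ and let $\psi$ be a multiple of the identity.

\subsection{Duality and the Bellman Equation}

For feasible $\PP$ and bounded Borel $F:\X\to\R$, the duality theorem of \citet[Theorem~1]{wgx}, written with $t=\lambda\delta$ for their multiplier $\lambda$, states that
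\begin{equation}\label{eq:dual}
\Phi(\PP,F):=\inf_{\PP'\in\mathcal B_{\varepsilon,\delta}(\PP)}\int F\D\PP'
=\sup_{t>0}\;t\Big(\int U_{e^{-F/t}\nu}\D\PP-\kappa\Big).
\end{equation}
The robust Bellman operator is
\[
(\HH Q)(x,a):=\Phi\Big(\Ph(x,a),\;r(x,a,\cdot)+\gamma\max_{b\in A}Q(\cdot,b)\Big),\qquad Q\in C_b(\X\times A).
\]
The functional $\Phi$ is $1$-Lipschitz in $F$ for the supremum norm, and it is continuous in $\PP$ by Lemma~\ref{lem:grid}. Hence $\HH$ is a $\gamma$-contraction of $C_b(\X\times A)$. It preserves the set $\{\|Q\|_\infty\le B\}$, which therefore contains its fixed point $Q^*_\delta$. Under the assumptions of \citet{lsz}, this fixed point is their optimal robust $Q$ function. They pose the following problem.

\begin{opt}\label{opt:problem}
Given ${\rm TOL}>0$, find a network $\QN$ with $\|\HH\QN-\QN\|_\infty<{\rm TOL}$, the norm being taken over $\X\times A$.
\end{opt}

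\subsection{Maximum Diversity}

\begin{defn}
For a probability measure $\rho$ let $\En(\rho):=\iint k(z,z')\,\rho(\D z)\rho(\D z')$. The \emph{maximum diversity} of a non-empty set $\Z\subseteq\R^d$ at scale $\delta$ is
\[
D_\delta(\Z):=\sup\big\{1/\En(\rho):\rho\text{ is a finitely supported probability measure on }\Z\big\}\in[1,\infty].
\]
\end{defn}

It is the effective number of points of $\Z$ at resolution $\delta$. For $n$ points it tends to $n$ as they move apart and to $1$ as they merge. Neither of the following estimates involves the dimension.

\begin{prop}\label{prop:diversity}~
\begin{itemize}
\item[(i)] If $\Z$ is covered by $n$ closed balls of radius $s$, then $D_\delta(\Z)\le n\,e^{\sqrt2\,s/\delta}$.
\item[(ii)] If $\ell\le\Lambda$ on $\Z$, then $D_\delta(\Z)\le6\,e^{\sqrt2\,\Lambda}$.
\end{itemize}
\end{prop}

\section{Robust \texorpdfstring{$Q$}{Q} Functions and Neural Networks}\label{sec:results}

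\subsection{The Upper Bound}

We fix an accuracy $\eta\in(0,B]$ and put $\alpha:=\eta/(16B)$. The next assumption names the quantities that enter the bound. They may depend on $\eta$.

\begin{asu}\label{asu:data}~
\begin{itemize}
\item[(i)] (Tails) There are $\Lambda\ge1$ and a closed set $\Z\subseteq\X$ with $\ell\le\Lambda$ on $\Z$ and
\[
\int_{\X\setminus\Z}\max\{\Lambda,\ell\}\D\Ph(x,a)\le\alpha^2\qquad\text{for all }(x,a)\in\X\times A.
\]
\item[(ii)] (Simulator) There is a random network $f_\xi:\R^{d+m}\to\R^d$ with
\[
W\big(\operatorname{Law}(f_\xi(x,a)),\Ph(x,a)\big)\le\delta\alpha^2\qquad\text{for all }(x,a)\in\X\times A.
\]
The networks $f_\xi$, $r_0$ and $\psi$ have size at most $S$.
\item[(iii)] (Reward) There are $\Gamma$ points of $\psi(\X\times A)$ such that every point of this set is within $\eta/16$ of one of them in the maximum norm.
\end{itemize}
\end{asu}

Feasibility already says that $\ell$ is bounded in $L^1(\Ph(x,a))$, uniformly in $(x,a)$. If $\ell$ is uniformly integrable under these measures, then (i) holds at every accuracy with $\Z=\X\cap\{\ell\le\Lambda\}$ and $\Lambda$ large. In (iii) one can take $\Gamma=1$ for rewards $r_0(x,a)+r_1(y)$, and $\Gamma=|A|$ for rewards $r_0(x,a)+r_1(a,y)$ with finite $A$. On bounded state spaces the assumption is no restriction.

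\begin{prop}\label{prop:bounded}
If $\X$ is bounded, then Assumption~\ref{asu:data} holds at every accuracy, with $\Z=\X$ and $\Lambda=\max\{1,\operatorname{diam}(\X)/\delta\}$.
\end{prop}

\begin{thm}[Network size]\label{thm:upper}
Let Assumption~\ref{asu:data} hold, and set
\[
D:=D_\delta(\Z),\qquad \Xi:=d+m+S+\Lambda+\frac B\eta+\log(1+\kappa).
\]
For every $Q\in C_b(\X\times A)$ with $\|Q\|_\infty\le B$ there is a network $\QN$ with values in $[-B,B]$ such that $\|\QN-\HH Q\|_\infty\le\eta$ and
\begin{equation}\label{eq:size}
\size(\QN)\le\Gamma\,D\,\Xi^{C},\qquad \dep(\QN)\le\Xi^{C}+C\log\Gamma .
\end{equation}
The constant $C$ is absolute.
\end{thm}

The bound involves no modulus of continuity of $Q$, of $\Ph$, or of the reward in the next state. The prior enters only through $\Lambda$ and $\Z$, and the discount factor only through $B$.

\subsection{Solutions and Fitted \texorpdfstring{$Q$}{Q}-iteration}

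Let $\mathcal F$ be the class of networks with values in $[-B,B]$ that satisfy \eqref{eq:size}. Theorem~\ref{thm:upper} shows that $\mathcal F$ is closed under $\HH$ up to an error $\eta$. The networks therefore need not grow as the iteration proceeds.

\begin{cor}\label{cor:solutions}
Let Assumption~\ref{asu:data} hold.
\begin{itemize}
\item[(i)] Some $\QN\in\mathcal F$ satisfies $\|\QN-Q^*_\delta\|_\infty\le\eta$ and solves Optimisation Problem~\ref{opt:problem} with ${\rm TOL}=2\eta$.
\item[(ii)] Let $Q_0,Q_1,\ldots\in\mathcal F$ satisfy $\|Q_{j+1}-\HH Q_j\|_\infty\le\inf_{Q\in\mathcal F}\|Q-\HH Q_j\|_\infty+\eta'$ for all $j$. Then
\[
\|Q_n-Q_\delta^*\|_\infty\le2B\gamma^n+\frac{\eta+\eta'}{1-\gamma}\qquad\text{for all }n\ge0.
\]
\end{itemize}
\end{cor}

RDQN keeps a transition with next state $z$ only when its estimate of $\varepsilon-\delta\ell(z)$ is positive \citep[Section~3.3.2]{lsz}. Accordingly, we call the model \emph{transition-wise feasible} if $\ell\le\kappa$ holds $\Ph(x,a)$-almost surely for all $(x,a)$. In this case the radius alone controls the geometry.

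\begin{cor}\label{cor:radius}
Let the model be transition-wise feasible and let Assumption~\ref{asu:data}~(ii) and~(iii) hold. Then Theorem~\ref{thm:upper} and Corollary~\ref{cor:solutions} hold with networks of size at most
\[
\Gamma\,e^{\sqrt2\,\varepsilon/\delta}\Big(d+m+S+\frac\varepsilon\delta+\frac B\eta\Big)^{C}.
\]
\end{cor}

\subsection{Lower Bounds}

We call a model \emph{elementary} if $A=\{0\}\subset\R$, the reward depends only on the next state and is bounded by $1$, and $\Ph$ is exactly the law of a random network of size at most $Cd$. Such a model has $\Gamma=1$ and $S\le Cd$. We omit the action from the notation.

\begin{thm}[Optimality]\label{thm:lower}
Let $\gamma\in(0,1)$ and $\delta>0$.
\begin{itemize}
\item[(i)] Let $\X\subset\R^d$ be any non-empty compact set and let $D:=D_\delta(\X)$. There is a transition-wise feasible elementary model on $\X$ with $\kappa\le\log(3D)$ in which $\|\QN-Q_\delta^*\|_\infty\le1/7$ implies
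\[
\size(\QN)\cdot\dep(\QN)\ge c\,D/\log^2(2D).
\]
\item[(ii)] Let $\kappa\ge15$, $0<\tau\le1/10$ and $d\ge6\kappa/\tau^2$. There is a transition-wise feasible elementary model in $\R^d$ with $\varepsilon=\kappa\delta$ in which $\|\QN-Q_\delta^*\|_\infty\le\tau/5$ implies
\[
\size(\QN)\cdot\dep(\QN)\ge c\,\kappa^{-2}e^{(\sqrt2-2\tau)\kappa}.
\]
\item[(iii)] There is an elementary model on an unbounded set $\X\subset\R$ in which no network satisfies $\|\QN-Q^*_\delta\|_\infty\le1/6$.
\end{itemize}
In (ii) and (iii), every reference measure belongs to its own Sinkhorn ball.
\end{thm}

For fixed $\gamma$, Theorem~\ref{thm:upper} achieves $\size\cdot\dep\le D\,(d+\log(3D))^{O(1)}$ in the model of (i). In (ii) take $\tau=1/\kappa$ and $d=\lceil6\kappa^3\rceil$. The smallest value of $\size\cdot\dep$ then lies between $c\kappa^{-2}e^{\sqrt2\kappa}$ and $\kappa^{O(1)}e^{\sqrt2\kappa}$. Part (iii) shows that Assumption~\ref{asu:data}~(i) cannot be omitted. Every bounded solution of Optimisation Problem~\ref{opt:problem} is within ${\rm TOL}/(1-\gamma)$ of $Q^*_\delta$, so all three statements apply to that problem too.

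\section{Applications}\label{sec:applications}

In this section the reward is $r_0(x,a)+r_1(y)$, so that $\Gamma=1$.

\subsection{The Unit Ball in High Dimension}

Let $\X$ be the unit ball of $\R^d$. Propositions~\ref{prop:diversity}~(i) and~\ref{prop:bounded} give $D\le e^{\sqrt2/\delta}$ and $\Lambda=\max\{1,2/\delta\}$. For fixed $\delta$ and $\varepsilon$, the size is polynomial in $d$, $m$, $S$ and $B/\eta$, for every prior.

This fails for Wasserstein balls. Take $\Ph(x)=\dirac x$ and $\varepsilon=1/4$. By a volume argument, $\X$ contains $2^d$ points at mutual distance at least $1/2$. Any pattern of zeros and ones on them extends to a $2$-Lipschitz function $F:\X\to[0,1]$. The Wasserstein robust value of $F$ is $0$ at the zeros and at least $1/2$ at the ones. The reward \eqref{eq:realise} and Lemma~\ref{lem:shatter} below then give a model that requires $\size\cdot\dep\ge c\,2^d/d^2$ for accuracy $1/5$.

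\subsection{Next States of Low Intrinsic Dimension}

Suppose that all $\Ph(x,a)$ are carried by a closed set $\Z$, and that $\nu$ gives mass at least $\beta$ to every closed ball of radius $\delta$ centred in $\Z$. We can take $\Lambda=1+\log(1/\beta)$. A maximal subset of $\Z$ with mutual distances above $2\delta$ has at most $1/\beta$ points, so Proposition~\ref{prop:diversity}~(i) gives $D\le17/\beta$. If $\beta$ is of order $\delta^s$, as for the uniform prior on a compact $s$-dimensional manifold, the size is $\delta^{-s}$ times a polynomial in $d$, $m$, $S$, $B/\eta$ and $\log(1/\delta)$.

\subsection{Gaussian Transitions on the Whole Space}

Let $\X=\R^d$ and $\Ph(x,a)=N(f(x,a),I_d/d)$, where $f$ is a network with $\|f\|\le1$. Let $\int\|y\|\,\nu(\D y)\le1$ and $\varepsilon\ge3$. Jensen's inequality gives $\ell(z)\le(\|z\|+1)/\delta$. Thus $\ell$ has norm at most $3/\delta$ in $L^2(\Ph(x,a))$, and the kernel is feasible.

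Let $\Z$ be the ball of radius $2+s$ about the origin and let $\Lambda=1+(3+s)/\delta$. By Gaussian concentration and the Cauchy--Schwarz inequality, the integral in Assumption~\ref{asu:data}~(i) is at most $(\Lambda+3/\delta)e^{-s^2/4}$. For fixed $\delta$ it suffices to take $s=O(\sqrt{\log(1/\alpha)})$, and then $D\le e^{\sqrt2(2+s)/\delta}=O(1/\alpha)$. Networks of polynomial size therefore approximate $Q^*_\delta$ uniformly on all of $\R^d\times A$.

\section{Conclusion}\label{sec:conclusion}

When the reward separates the current state--action pair from the next state, the worst-case size of a network solving the Sinkhorn robust Bellman equation is the maximum diversity of the nominal next states, up to polynomial factors. Under transition-wise feasibility it is $e^{\sqrt2\,\varepsilon/\delta}$ in the same sense. Both quantities can be very large for small $\delta$, and the lower bounds show that this cost is real.

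Several questions remain. We have not optimised the exponent $C$, and we do not bound the magnitude of the weights. The factor $\Gamma$ is exponential in the number of features through which the reward couples the two states. Of the error terms listed by \citet{lsz}, we control the one due to function approximation. The sampling and optimisation errors of RDQN, and the bias of its one-sample target, are outside the scope of this paper.

\section{Auxiliary Results and Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

We use two elementary facts. First, let $\Z$ be finite, let $D=D_\delta(\Z)$ and let $\rho$ minimise $\En$ on $\Z$. Differentiating $\En$ in the direction $\dirac z-\rho$ and using $\int K\rho\D\rho=1/D$ gives
\begin{equation}\label{eq:equilibrium}
K\rho\ge1/D\ \text{ on }\Z,\qquad K\rho=1/D\ \text{ on the support of }\rho .
\end{equation}
Second, independent copies $Z,Z'$ of a random vector in a ball of radius $s$ satisfy $\E\|Z-Z'\|^2=2\E\|Z-\E Z\|^2\le2s^2$. By Jensen's inequality,
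\begin{equation}\label{eq:ball}
\En(\rho)\ge e^{-\sqrt2\,s/\delta}\quad\text{for every probability measure $\rho$ on a ball of radius }s.
\end{equation}

\begin{lem}[Total sensitivity]\label{lem:sensitivity}
Let $\Z\subset\R^d$ be finite, let $D=D_\delta(\Z)$ and let $\mu$ be a finite non-zero measure. Put $p_z(y):=k(z,y)/K\mu(z)$. Then
\[
\int\max_{z\in\Z}p_z\D\mu\le D\,(1+\log D).
\]
\end{lem}

\begin{proof}
Let $\rho$ be as in \eqref{eq:equilibrium} and let $\bar p:=\int p_w\,\rho(\D w)$. From $k(w,y)\ge k(z,w)k(z,y)$ and $K\mu(z)\ge k(z,w)K\mu(w)$ we get $p_w\ge k(z,w)^2p_z$. Hence, for $z\in\Z$,
\[
\bar p\ge p_z\int k(z,w)^2\rho(\D w)\ge p_z\,K\rho(z)^2\ge p_z/D^2 .
\]
The measure $\bar\mu:=\bar p\,\mu$ is a probability measure, and each $q_z:=p_z/\bar p$ is a probability density with respect to it. Let $\sigma:=\max_{z\in\Z}q_z$, so that $\sigma\le D^2$. Let $z(y)$ be a measurable choice of a maximiser at $y$.

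For all $z,z',y,y'$ we have $k(z,y')k(z',y)\ge k(z,z')^2k(z,y)k(z',y')$. Dividing by the normalising factors, which agree on both sides, gives
\[
q_z(y')\,q_{z'}(y)\ge k(z,z')^2\,q_z(y)\,q_{z'}(y').
\]
Fix $u>0$ and let $E:=\{\sigma>u\}$. For $y,y'\in E$, the inequality between arithmetic and geometric means yields
\[
\tfrac12\big(q_{z(y)}(y')+q_{z(y')}(y)\big)\ge u\,k\big(z(y),z(y')\big).
\]
Integrate over $E\times E$ against $\bar\mu\otimes\bar\mu$. The left side gives at most $\bar\mu(E)$, because each $q_z$ is a density. The right side gives at least $u\,\bar\mu(E)^2/D$, by the definition of $D$ applied to the normalised image of $\bar\mu|_E$ under $z(\cdot)$. Thus $\bar\mu(\sigma>u)\le D/u$, and
\[
\int\max_zp_z\D\mu=\int\sigma\D\bar\mu\le\int_0^{D^2}\min\{1,D/u\}\D u=D+D\log D.\qedhere
\]
\end{proof}

\begin{lem}[Few atoms suffice]\label{lem:atoms}
Let $\Z\subset\R^d$ have $D:=D_\delta(\Z)<\infty$, let $\zeta\in(0,1)$ and let $\mu$ be a non-zero measure of mass at most $1$. There is a non-zero measure $\hat\mu$ of mass at most $2$, supported on at most $D\,(d+\log(2D)+1/\zeta)^C$ points, such that $|U_{\hat\mu}-U_\mu|\le\zeta$ on $\Z$.
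\end{lem}

\begin{proof}
If $n$ points of $\Z$ have mutual distances above $\delta\log(2D)$, their uniform distribution shows $1/D\le1/n+1/(2D)$, so $n\le2D$. Hence $\Z$ is covered by at most $2D$ balls of radius $\delta\log(2D)$. Let $\Z_0\subseteq\Z$ be a maximal set with mutual distances above $\delta\zeta/4$. Comparing volumes gives
\[
|\Z_0|\le2D\,\big(1+8\log(2D)/\zeta\big)^d .
\]
Let $s:=\max_{z\in\Z_0}p_z$ and $\Sigma:=\int s\D\mu$. Since $D_\delta(\Z_0)\le D$, Lemma~\ref{lem:sensitivity} gives $1\le\Sigma\le D(1+\log D)$. Draw $Y_1,\dots,Y_N$ independently from $s\mu/\Sigma$ and set
\[
\hat\mu:=\frac1N\sum_{i=1}^N\frac{\Sigma}{s(Y_i)}\,\dirac{Y_i},\qquad N:=\big\lceil48\,\Sigma\,\zeta^{-2}\log(8|\Z_0|)\big\rceil .
\]
This $N$ obeys the stated bound.

For $z\in\Z_0$, the ratio $K\hat\mu(z)/K\mu(z)$ is the average of the variables $\Sigma p_z(Y_i)/s(Y_i)$. They lie in $[0,\Sigma]$ and have mean $1$. By the Chernoff bound, the probability that one of these ratios differs from $1$ by more than $\zeta/4$ is at most $2|\Z_0|e^{-N\zeta^2/(48\Sigma)}\le1/4$. The mass of $\hat\mu$ has mean at most $1$, so it exceeds $2$ with probability at most $1/2$. Some outcome avoids both events. For that outcome $|U_{\hat\mu}-U_\mu|\le\zeta/2$ on $\Z_0$. Both functions are $1/\delta$-Lipschitz, so the difference is at most $\zeta$ on $\Z$.
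\end{proof}

\begin{lem}[Few multipliers suffice]\label{lem:grid}
For $\alpha\in(0,1/2]$ let $J:=\lceil\alpha^{-1}\log((1+\kappa)/\alpha^2)\rceil$ and $\T:=\{\alpha^{-1}(1-\alpha)^j:0\le j\le J\}$. For feasible $\PP$ and Borel $F:\X\to[0,1]$, let $g(t)$ be the expression under the supremum in \eqref{eq:dual}. Then
\[
0\le\Phi(\PP,F)-\max_{t\in\T}g(t)\le\alpha .
\]
In particular, $|\Phi(\PP,F)-\Phi(\PP',F)|\le\alpha+W(\PP,\PP')/(\alpha\delta)$ for feasible $\PP,\PP'$.
\end{lem}

\begin{proof}
Let $G_z(\D y):=k(z,y)\nu(\D y)/K\nu(z)$ and $\bar\kappa:=\kappa-\int\ell\D\PP\in[0,\kappa]$. Then
\[
g(t)=u(t)-t\bar\kappa,\qquad u(t):=-t\int\log\Big(\int e^{-F/t}\D G_z\Big)\PP(\D z)\in[0,1].
\]
The function $u$ is non-decreasing by Jensen's inequality, and $g(t)/t$ is non-increasing because $F\ge0$. The smallest element $t_0$ of $\T$ is at most $\alpha/(1+\kappa)$.

If $t\le t_0$, then $g(t)\le u(t_0)\le g(t_0)+\alpha$. If $t\ge1/\alpha$, Jensen's inequality and Hoeffding's lemma give $u(t)\le\iint F\D G_z\,\PP(\D z)\le u(1/\alpha)+\alpha/8$, so $g(t)\le g(1/\alpha)+\alpha$. Otherwise there is $t'\in\T$ with $(1-\alpha)t\le t'\le t$, and $g(t')\ge(t'/t)g(t)\ge g(t)-\alpha$ because $g\le1$.

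The last claim follows since $tU_{e^{-F/t}\nu}$ is $1/(\alpha\delta)$-Lipschitz for $t\in\T$.
\end{proof}

We write $[u]_h:=\min\{\max\{u,0\},h\}$. Absolute values and this truncation are networks of constant size. The maximum of $n$ numbers is a network of size $O(n)$ and depth $O(\log 2n)$.

\begin{lem}[Networks for atomic measures]\label{lem:network}
Let $\hat\mu=\sum_{i=1}^Nw_i\dirac{y_i}$ with $w_i>0$ and $\sum_iw_i\le2$. Let $h\ge1$, $\zeta\in(0,1)$ and $\Theta:=d+\log(2Nh)+1/\zeta$. There is a network $\phi:\R^d\to[0,h]$ of size at most $N\Theta^C$ and depth at most $\Theta^C$ with $|\phi-[U_{\hat\mu}]_h|\le\zeta$ on $\R^d$.
\end{lem}

\begin{proof}
Put $\theta:=\zeta/(2h+2)$. We first approximate the norm as in \citet{bental}. Start from $(|u|,|v|)\in\R^2$. In step $j=1,\dots,n$, rotate clockwise by $\pi/2^{j+1}$ and replace the second coordinate by its absolute value. The length is preserved, and after step $j$ the polar angle lies in $[0,\pi/2^{j+1}]$. The final first coordinate is thus between $1-2\cdot4^{-n}$ and $1$ times $\sqrt{u^2+v^2}$. Arranging these blocks in a binary tree, with $n=O(\log(2d/\theta))$, gives a network $\mathfrak n$ of size $O(d\log(2d/\theta))$ such that
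\[
(1-\theta)\|z\|\le\mathfrak n(z)\le\|z\|\qquad\text{for all }z\in\R^d.
\]
Let $U'(z):=-\log\sum_iw_ie^{-\mathfrak n(z-y_i)/\delta}$. H\"older's inequality gives
\[
(1-\theta)U_{\hat\mu}-\theta\log2\le U'\le U_{\hat\mu},
\]
and hence $|[U']_h-[U_{\hat\mu}]_h|\le\theta(h+\log2)\le\zeta/2$.

Next, $\log(e^u+e^v)=\max\{u,v\}+\log(1+e^{-|u-v|})$. The function $s\mapsto\log(1+e^{-s})$ decreases from $\log2$ to $0$ on $[0,\infty)$. It is therefore within $\theta'$ of a continuous piecewise linear function with $O(1/\theta')$ pieces. This gives a network of size $O(1/\theta')$ and constant depth that is within $\theta'$ of $\log(e^u+e^v)$ on $\R^2$.

Combine the $N$ numbers $\log w_i-\mathfrak n(z-y_i)/\delta$ by a binary tree of such networks. The exact map is $1$-Lipschitz for the maximum norm, so the total error is at most $\theta'\lceil\log_2N\rceil$. Choose $\theta':=\zeta/(2\log_2(2N))$, change the sign of the output and truncate.
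\end{proof}

\begin{lem}[Uniform averaging]\label{lem:average}
Let $G_\xi:\R^q\to[0,h]$, $h\ge1$, be a random network of size $w$ and depth $l$, and let $\alpha\in(0,1)$. There are $M\le C\big(ql\,h^2\alpha^{-2}\log(2w)\big)^2$ realisations with
\[
\sup_{v\in\R^q}\Big|\frac1M\sum_{i=1}^MG_{\xi_i}(v)-\E G_\xi(v)\Big|\le\alpha .
\]
\end{lem}

\begin{proof}
Fix $M$ realisations and process their nodes in order of depth. On each cell constructed so far, the at most $Mw$ nodes of the next depth receive affine functions of $v$. Recording which of these are positive splits the cell into at most $(Mw+1)^q$ parts. In the end there are at most $(Mw+1)^{ql}$ cells, and $v\mapsto(G_{\xi_i}(v))_{i\le M}$ is affine on each.

The image of a cell lies in $[0,h]^M$ and in an affine subspace of dimension at most $q$. By a volume comparison in that subspace, it has an $\alpha/4$-net in the maximum norm with at most $(1+8h/\alpha)^q$ points. So the whole image has such a net with at most $\mathcal N:=(Mw+1)^{ql}(1+8h/\alpha)^q$ points.

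Now draw the realisations independently. The supremum in the statement is measurable by continuity in $v$. By symmetrisation and the maximal inequality for finitely many Rademacher sums, its expectation is at most
\[
2\Big(\frac\alpha4+h\sqrt{\frac{2\log(2\mathcal N)}M}\Big).
\]
With $X:=ql\,h^2\alpha^{-2}\log(2w)$, this is at most $\alpha$ as soon as $M\ge CX\log(2M)$. A sufficiently large multiple of $X^2$ satisfies this condition.
\end{proof}

\begin{lem}[Shattering]\label{lem:shatter}
Let $v_1,\dots,v_n\in\R^q$ and $\theta\in\R$. Suppose that for each $b\in\{0,1\}^n$ some network $\phi_b$ with $\size\cdot\dep\le T$ satisfies $\phi_b(v_i)>\theta$ exactly when $b_i=1$. Then $T\ge cn/\log^2(2n)$.
\end{lem}

\begin{proof}
By \citet{bartlett}, a ReLU architecture with $w\ge2$ parameters and $l$ layers has VC dimension at most $Cwl\log w$. Nodes without activation can be replaced by pairs of ReLU nodes, so each of our architectures has VC dimension at most $CT\log(2T)$. There are at most $(2T)^{CT}$ of them. Sauer's lemma gives $2^n\le(2T)^{CT}(n+1)^{CT\log(2T)}$. Hence either $T\ge n$ or $n\le CT\log^2(2n)$.
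\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:diversity}]
(i) Partition $\Z$ into sets $E_1,\dots,E_n$, each inside one of the balls. By \eqref{eq:ball}, every finitely supported $\rho$ on $\Z$ satisfies $\En(\rho)\ge e^{-\sqrt2s/\delta}\sum_i\rho(E_i)^2\ge e^{-\sqrt2s/\delta}/n$.

(ii) We may assume that $\Z$ is finite and, by rescaling, that $\delta=1$. Let $D$ and $\rho$ be as in \eqref{eq:equilibrium}. For a closed ball $E$ of radius $s$, \eqref{eq:equilibrium} and \eqref{eq:ball} give
\[
\frac{\rho(E)}D=\int_EK\rho\D\rho\ge\iint_{E\times E}k\D\rho\D\rho\ge\rho(E)^2e^{-\sqrt2s}.
\]
Thus $\rho(E)\le e^{\sqrt2s}/D$. With $s_0:=(\log D)/\sqrt2$ we obtain, for every $y\in\R^d$,
\[
K\rho(y)=\int_0^\infty e^{-s}\rho\big(\|\cdot-y\|\le s\big)\D s
\le\frac{e^{(\sqrt2-1)s_0}}{(\sqrt2-1)D}+e^{-s_0}=(2+\sqrt2)\,D^{-1/\sqrt2}.
\]
Since $K\nu\ge e^{-\Lambda}$ on $\Z$, it follows that
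\[
e^{-\Lambda}\le\int K\nu\D\rho=\int K\rho\D\nu\le(2+\sqrt2)D^{-1/\sqrt2}.
\]
It remains to note that $(2+\sqrt2)^{\sqrt2}<6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Part (i) of the assumption holds because $\ell\le\operatorname{diam}(\X)/\delta$ on $\X$, and part (iii) holds by compactness.

For part (ii) let $q:=d+m$, and fix $h>0$ and an integer $n\ge1$. Choose $j$ uniformly from $\{1,\dots,n\}$ and shift the grid $h\mathbb Z^q$ by $jh/n$ in every coordinate. For each cube $E$ of the shifted grid that meets $\X\times A$, fix a point $v_E$ of the intersection and draw $Z_E\sim\Ph(v_E)$. Let $\chi_E:\R^q\to[0,1]$ vanish outside the interior of $E$ and equal $1$ at the points of $E$ whose distance from the boundary is at least $h/(3n)$. A minimum of truncated affine functions does this. Then $f_\xi:=\sum_EZ_E\chi_E$ is a random network, whose graph comprises the relevant cubes of all $n$ grids.

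Fix $v\in\X\times A$. Each coordinate of $v$ is closer than $h/(3n)$ to the grid for at most one $j$. So for all but at most $q$ values of $j$ we have $f_\xi(v)=Z_E$, where $E$ is the cube containing $v$. Therefore
\[
W\big(\operatorname{Law}(f_\xi(v)),\Ph(v)\big)\le\sup_{\|v'-v''\|_\infty\le h}W\big(\Ph(v'),\Ph(v'')\big)+\frac{2q}n\max_{x\in\X}\|x\| .
\]
By uniform continuity of $\Ph$, this is at most $\delta\alpha^2$ for small $h$ and large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $v=(x,a)$. For $u\in\psi(\X\times A)$ let
\[
F_u(y):=\frac{r_1(u,y)+\gamma\max_{b\in A}Q(y,b)+B}{2B}\in[0,1],
\]
so that
\begin{equation}\label{eq:normalised}
\HH Q(v)=r_0(v)-B+2B\,\Phi\big(\Ph(v),F_{\psi(v)}\big).
\end{equation}
Let $\mathcal U$ be the set of $\Gamma$ points from Assumption~\ref{asu:data}~(iii), and let $\T$ be as in Lemma~\ref{lem:grid}.

\emph{Step 1: one multiplier.} Fix $u\in\mathcal U$ and $t\in\T$, so that $t\le1/\alpha$. Put $\mu:=e^{-F_u/t}\nu$ and $h:=\Lambda+1/t$. Then $\ell\le U_\mu\le\ell+1/t$, and in particular $0\le U_\mu\le h$ on $\Z$. Apply Lemma~\ref{lem:atoms} with $\zeta=\alpha^2$ and let $\widetilde U:=[U_{\hat\mu}]_h$.

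On $\Z$ we have $t|\widetilde U-U_\mu|\le\alpha$. Outside $\Z$, both $t\widetilde U$ and $tU_\mu$ lie between $0$ and $(t+1)\max\{\Lambda,\ell\}$. Assumption~\ref{asu:data}~(i) therefore gives
\[
t\int|\widetilde U-U_\mu|\D\Ph(v)\le\alpha+(t+1)\alpha^2\le3\alpha .
\]
Since $\widetilde U$ is $1/\delta$-Lipschitz on $\R^d$, Assumption~\ref{asu:data}~(ii) gives
\[
t\,\Big|\int\widetilde U\D\Ph(v)-\E\,\widetilde U(f_\xi(v))\Big|\le\alpha .
\]
Lemma~\ref{lem:network} with $\zeta=\alpha^2$ provides a network $\phi$ with $t|\phi-\widetilde U|\le\alpha$ on $\R^d$. The random network $t\,\phi\circ f_\xi$ takes values in $[0,2\Lambda/\alpha]$. By Lemma~\ref{lem:average}, an average $G_{u,t}$ of $M$ of its realisations is within $\alpha$ of its mean everywhere. Adding the four errors,
\[
\Big|G_{u,t}(v)-t\int U_\mu\D\Ph(v)\Big|\le6\alpha\qquad\text{for all }v\in\X\times A.
\]

\emph{Step 2: assembling the network.} Let $\Phi_u:=\max_{t\in\T}(G_{u,t}-t\kappa)$. By Step~1 and Lemma~\ref{lem:grid},
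\[
\big|\Phi_u(v)-\Phi(\Ph(v),F_u)\big|\le7\alpha .
\]
The map $u\mapsto2B\,\Phi(\Ph(v),F_u)$ is $1$-Lipschitz for the maximum norm, and some $u\in\mathcal U$ is within $\eta/16=B\alpha$ of $\psi(v)$. Hence
\[
0\le2B\,\Phi\big(\Ph(v),F_{\psi(v)}\big)-\max_{u\in\mathcal U}\Big\{2B\,\Phi\big(\Ph(v),F_u\big)-\|\psi(v)-u\|_\infty\Big\}\le2B\alpha .
\]
Let $\QN$ be the truncation to $[-B,B]$ of
\[
r_0-B+\max_{u\in\mathcal U}\big\{2B\,\Phi_u-\|\psi-u\|_\infty\big\}.
\]
Since $|\HH Q|\le B$, \eqref{eq:normalised} yields $\|\QN-\HH Q\|_\infty\le14B\alpha+2B\alpha=\eta$.

\emph{Step 3: counting.} Proposition~\ref{prop:diversity}~(ii) gives $\log(2D)\le C\Lambda$. By the definition of $\T$, both $|\T|$ and $\log(2h)$ are at most $\Xi^C$. So each $\hat\mu$ has at most $D\,\Xi^C$ atoms, and $t\,\phi\circ f_\xi$ has size at most $D\,\Xi^C$ and depth at most $\Xi^C$. In Lemma~\ref{lem:average} the size enters only through its logarithm, so $M\le\Xi^C$.

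The network $\QN$ consists of $\Gamma|\T|$ averages of at most $\Xi^C$ such blocks, together with $r_0$, $\psi$, the $\Gamma$ norms on $\R^p$, where $p\le S$, and the maxima. This proves \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solutions}]
For (i), apply Theorem~\ref{thm:upper} to $Q=Q_\delta^*=\HH Q^*_\delta$. By contraction, the residual of the resulting network is at most $(1+\gamma)\eta<2\eta$. For (ii), the theorem bounds each infimum by $\eta$. Thus $\|Q_{j+1}-Q^*_\delta\|_\infty\le\gamma\|Q_j-Q^*_\delta\|_\infty+\eta+\eta'$, and we iterate from $\|Q_0-Q_\delta^*\|_\infty\le2B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Assumption~\ref{asu:data}~(i) holds with $\Lambda=\max\{1,\kappa\}$ and $\Z=\X\cap\{\ell\le\kappa\}$. Proposition~\ref{prop:diversity}~(ii) gives $D\le6e^{\sqrt2\kappa}$.
\end{proof}

The three lower bounds use the same rewards. Given a kernel $\Ph$ with one action and a continuous $F:\X\to[0,1]$, set
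\begin{equation}\label{eq:realise}
V(x):=\Phi(\Ph(x),F),\qquad r(x,y):=F(y)-\gamma V(y).
\end{equation}
This reward is continuous, bounded by $1$ and a function of $y$ alone. Moreover $\HH V=V$, so $Q_\delta^*=V$. We bound $V$ from above by exhibiting a coupling, and from below by choosing $t$ in \eqref{eq:dual}. By rescaling we take $\delta=1$. A coupling $\PP(\D z)\pi_z(\D y)$ then has cost
\[
\int\Big(\int\|z-y\|\,\pi_z(\D y)+H(\pi_z\mid\nu)\Big)\PP(\D z).
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(i)]
Maximise
\[
\frac n2-\sum_{i<j}k(z_i,z_j)
\]
over all finite tuples $(z_1,\dots,z_n)$ in $\X$. Since $\sum_{i,j}k(z_i,z_j)\ge n^2/D$, the objective is negative for $n>2D$. A maximiser therefore exists by compactness. Neither adding nor removing a point improves it, so
\begin{equation}\label{eq:greedy}
\sum_jk(z,z_j)\ge\tfrac12\quad\text{for all }z\in\X,\qquad\sum_{j\ne i}k(z_i,z_j)\le\tfrac12\quad\text{for all }i.
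\end{equation}
In particular the points are distinct, and $n^2/D\le3n/2$.

For a lower bound on $n$, draw $n':=\lceil D/2\rceil$ independent points from a measure $\rho$ and let $\En(\rho)\to1/D$. The maximum is at least the limit of the expected objective, which gives $n/2\ge n'/2-n'(n'-1)/(2D)\ge n'/4$. Altogether $D/4\le n\le3D/2$.

Let $\nu$ be uniform on $z_1,\dots,z_n$, let $\kappa:=\log(2n)\le\log(3D)$ and let $\Ph(x):=\dirac x$. By \eqref{eq:greedy} we have $\ell\le\kappa$ on $\X$.

Split the indices into four classes so as to minimise the sum of $k(z_i,z_j)$ over pairs in a common class. Moving a single index cannot lower this sum. Hence the largest class $I$ satisfies
\[
|I|\ge D/16,\qquad\sum_{j\in I\setminus\{i\}}k(z_i,z_j)\le\tfrac18\quad\text{for all }i\in I.
\]
For $b\in\{0,1\}^I$ choose a continuous $F:\X\to[0,1]$ with $F(z_i)=b_i$ for $i\in I$ and $F(z_j)=1$ for $j\notin I$. If $b_i=0$, staying at $z_i$ costs $\log n\le\kappa$, so $V(z_i)=0$. If $b_i=1$, the choice $t=1/3$ in \eqref{eq:dual} gives
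\[
V(z_i)\ge-\tfrac13\log\Big(2\sum_jk(z_i,z_j)e^{-3F(z_j)}\Big)\ge-\tfrac13\log\big(3e^{-3}+\tfrac14\big)>0.3 .
\]
A network within $1/7$ of $V$ thus exceeds $0.15$ at $z_i$, $i\in I$, exactly when $b_i=1$. By Lemma~\ref{lem:shatter}, the claimed bound holds for at least one $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(ii)]
Put
\[
L:=\kappa-\log2,\qquad\Delta:=(\sqrt2-\tau)L,\qquad n:=2\big\lfloor e^{(\sqrt2-2\tau)L}/32\big\rfloor .
\]
Since $L>14$ and $\tau\le1/10$, we have $2n\ge e^{(\sqrt2-2\tau)L}/16\ge e^L$. Therefore
\begin{equation}\label{eq:n}
L\le\log(2n)\le2L,\qquad\log(16n)\le\Delta-\tau L .
\end{equation}
Draw $z_1,\dots,z_n$ independently and uniformly from $\{\pm L/\sqrt d\}^d$. By Hoeffding's inequality, the probability that $\langle z_i,z_j\rangle>\tau L^2$ for some $i\ne j$ is at most $n^2e^{-d\tau^2/2}\le e^{(2\sqrt2-3)\kappa}<1$. We can therefore fix points with $\|z_i\|=L$ and $\|z_i-z_j\|\ge L\sqrt{2-2\tau}\ge\Delta$ for $i\ne j$. Define
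\[
\X:=\{0,z_1,\dots,z_n\},\qquad\nu:=\frac12\dirac0+\frac1{2n}\sum_{i=1}^n\dirac{z_i},\qquad\Ph(x):=\frac12\dirac0+\frac12\dirac x .
\]
The simulator multiplies $x$ by a fair bit. We have $\ell(z)\le\|z\|+\log2\le\kappa$ on $\X$. The diagonal coupling costs at most $\frac12\log2+\frac12\log(2n)\le\kappa$, so each $\Ph(x)$ lies in its ball.

For $b\in\{0,1\}^{n/2}$ let $F(0)=1$, $F(z_i)=b_i$ for $i\le n/2$, and $F(z_j)=0$ for $j>n/2$. Fix $i\le n/2$.

Suppose that $b_i=0$. Let $s:=1-\log(2n)/(2L)$, which lies in $[0,1/2]$ by \eqref{eq:n}. Leave the mass at $z_i$ in place, and spread mass $s$ from the origin uniformly over $\{z_j:j>n/2\}$. This uniform distribution and $\dirac0$ both have relative entropy at most $\log4$ with respect to $\nu$, and hence so does their mixture. The cost is at most $\frac12\log(2n)+sL+\frac12\log4=\kappa$. Thus
\[
V(z_i)\le\frac12-s=\frac{\log(2n)-L}{2L}.
\]

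Suppose that $b_i=1$. For $\mu:=e^{-LF}\nu$ we have $K\mu(0)\le e^{-L}$ and, using $2n\ge e^L$,
\[
K\mu(z_i)\le\tfrac12e^{-2L}+\tfrac1{2n}e^{-L}+\tfrac12e^{-\Delta}\le2e^{-\Delta}.
\]
The choice $t=1/L$ in \eqref{eq:dual} gives
\[
V(z_i)\ge\frac1L\Big(\frac{L+\Delta-\log2}2-\kappa\Big)=\frac{\Delta-L-\log8}{2L}.
\]

The two bounds do not depend on $i$ or $b$, and by \eqref{eq:n} the second exceeds the first by at least $\tau/2$. A network within $\tau/5$ of $V$ lies above their midpoint at $z_i$ exactly when $b_i=1$. Lemma~\ref{lem:shatter} completes the proof, since $n/2\ge c\,e^{(\sqrt2-2\tau)\kappa}$ and $\log n\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(iii)]
Let $\kappa:=20$, $z_j:=20\cdot4^j$ for $j\ge1$, and $\X:=\{-20,0,z_1,z_2,\dots\}$. Let $\theta_j:=1/4$ for odd $j$ and $\theta_j:=3/4$ for even $j$. The prior gives mass $e^{-\theta_jz_j}$ to $z_j$, mass $1/4$ to $-20$, and the remaining mass, which exceeds $1/4$, to $0$. Put
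\[
\Ph(-20)=\Ph(0):=\dirac0,\qquad\Ph(z_j):=(1-4^{-j})\dirac0+4^{-j}\dirac{z_j}.
\]
To simulate this kernel, let $\xi$ be a non-negative integer that is at least $j$ with probability $4^{-j}$, and set $z_0:=0$. Let $f_\xi$ be the identity on $[0,z_\xi]$, affine on $[z_\xi,z_{\xi+1}]$, and zero outside $(0,z_{\xi+1})$. This is a random network with three ReLU nodes. The diagonal coupling costs at most $\log4+15<20$, so each reference measure lies in its ball.

Let $F$ vanish at $-20$ and equal $1$ elsewhere. Starting from $\Ph(z_j)$, move mass $s:=1-\theta_j-(\log4)/20$ from $0$ to $-20$. This costs at most $20\theta_j+20s+\log4=20$, so $V(z_j)\le1-s$.

For $\mu:=e^{-20F}\nu$ we have $K\mu(0)\le e^{-20}$. Every other state is at distance at least $3z_j/4$ from $z_j$, and $-20$ is at distance $z_j+20$, so $K\mu(z_j)\le2e^{-20-\theta_jz_j}$. Taking $t=1/20$ in \eqref{eq:dual}, we arrive at
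\[
\theta_j-\frac{\log2}{20}\le V(z_j)\le\theta_j+\frac{\log4}{20}.
\]
Hence $V(z_j)\le0.32$ for odd $j$ and $V(z_j)\ge0.71$ for even $j$.

A network of one variable is affine on some half-line $[x_0,\infty)$. If it stays within $1/6$ of $V$, it is constant there. No constant is within $1/6$ of both families of values.
\end{proof}

\end{document}
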